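# The exact minimax constant for pointwise single-index quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a conditional quantile $g_0(x^\top\gamma_0)$ at an interior point $x$, in fixed dimension $d\ge2$. The link lies in a Hölder class with known parameters $(\beta,L)$ and may be arbitrarily flat, so the index need not be estimable. The covariate density is bounded away from zero on a known bounded convex set, and the error density is bounded away from zero at the quantile. Both densities are unknown and satisfy Hölder conditions. For every power loss of exponent at least one, we show that the minimax error is asymptotic to
$$\kappa_\beta L^{1/(2\beta+1)}\Big\{\frac{2(d-1)\log n}{(2\beta+1)\,nJ}\Big\}^{\beta/(2\beta+1)},$$
where $\kappa_\beta$ is the optimal recovery constant and $J$ is an explicit information. We also find the constant when the index is known to within order $n^{-a}$, $a<1/(2\beta+1)$. For $\beta>1$, the estimator attaining the constant is asymptotically normal at every nonconstant quantile function. For $\beta=2$, its variance never exceeds that of local linear quantile regression on the true index, and can be strictly smaller.

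*AMS subject classifications:* 62G08, 62G20, 62C20

*Keywords:* Conditional quantile; Dimension reduction; Exact constant; Minimax risk; Optimal recovery

## 1. Introduction

Let $Y$ be a response and $X$ a $d$-dimensional covariate. For $\tau\in(0,1)$, the single-index quantile model states that the $\tau$th quantile of $Y$ given $X=x$ is
$$\theta(x)=g_0(x^\top\gamma_0),\qquad\|\gamma_0\|=1,\tag{1}$$
with unknown link $g_0$ and unknown index vector $\gamma_0$. Wu, Yu and Yu [1, Theorems 1 and 2] considered a twice differentiable link and assumed that a root-$n$ consistent estimator of $\gamma_0$ is available. They obtained the same normal limit for local linear quantile regression on the estimated index as on the true index. The resulting rate for $\theta(x)$ is $n^{-2/5}$.

Later work supplied other index estimators and inference procedures [2–5], variable selection in high dimension [6], and locally efficient estimators of the coefficients [7]. This theory concerns models in which the index is identified. A smoothness class, however, contains links that are almost flat, and for these no accurate index estimator exists. The normal limit therefore does not say how well $\theta(x)$ can be estimated over the class.

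In mean regression and white noise models, the order of the minimax error is known. An unknown index does not change the rate under integrated squared loss [8]. At a point, Goldenshluger and Lepski [9] and Lepski and Serdyukova [10,11] obtained the rate $(\log n/n)^{\beta/(2\beta+1)}$ for links of smoothness $\beta$, and the latter authors showed that the logarithm cannot be removed. These are the closest earlier results. Their upper and lower bounds agree only up to constant factors. To our knowledge the exact constant has not been determined, even for Gaussian errors and a known design.

We determine this constant for model (1), for every fixed $d\ge2$ and every $\beta>0$, with unknown design density and unknown heteroscedastic errors (Theorems 2 and 3). We allow prior knowledge of the index to within order $n^{-a}$, where $a=0$ means no knowledge. The cost of the unknown index then enters through the single number $(d-1)\{1/(2\beta+1)-a\}$, for $a<1/(2\beta+1)$.

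The same estimator improves the normal limit of [1] (Theorem 1). For $\beta=2$, it needs no given pilot at any nonconstant $\theta$. Its variance is strictly smaller than that in [1], unless the error density at the quantile is constant on the level set of the index. The limit holds uniformly over the whole class when $a>1/5$, whereas no estimator has uniform rate $n^{-2/5}$ when $a<1/5$.

Some of our conditions are stronger than those of [1]. We need a joint covariate density bounded below on a known bounded convex set, Hölder continuity of the densities, and known $(\beta,L)$.

Several tools are borrowed. Exact constants in univariate problems, and their relation to optimal recovery, go back to Korostelev [12] and Donoho [13]. Sharp thresholds for kernel statistics appear in [14,15]. Selecting a direction by comparing convolved kernels is the idea of [9], and one-step quantile estimation with density weights follows Newey and Powell [16]. The lower bound uses the truncated second moment method; see [17].

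The new step is a dichotomy that avoids the constant lost by direction selection. We test for a narrow ridge through $x$ in all directions. If one is found, it locates the index so well that the remaining error is of smaller order. If none is found, an oversmoothed estimator attains the exact constant.

Section 2 constructs the estimator and Section 3 states its properties. Section 4 evaluates the constants in two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. The model and estimation

### 2.1. The model and the estimator

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, from (1). The covariate has density $p$ on a known bounded open convex set $\mathcal X\subset\mathbb R^d$. The density of $Y-\theta(X)$ given $X=z$ is $f(\cdot|z)$. Fix $x\in\mathcal X$ and put
$$u=x^\top\gamma_0,\qquad w(z)=p(z)f(0|z),\qquad v(z)=p(z)f(0|z)^2.$$

Let $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions on $\mathbb R$ with $|g^{(\ell)}(s)-g^{(\ell)}(t)|\le L|s-t|^{\beta-\ell}$. We suppose that $g_0\in\Sigma(\beta,L)$ and
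$$\gamma_0\in\Gamma_n=\{\gamma:\|\gamma\|=1,\ \|\gamma-\gamma_*\|\le2n^{-a}\},$$
for a given unit vector $\gamma_*$ and a given $a\ge0$. When $a=0$, $\Gamma_n$ is the whole sphere. The densities will be Hölder continuous in $z$ with a given exponent $\nu\in(0,1]$, $\nu<\beta$, which may be arbitrarily small.

The tuning sequences are
$$h=\Big(\frac{\log n}n\Big)^{1/(2\beta+1)},\qquad H=h\log^3n,\qquad\Lambda=e^{(\log n)^{1/4}},\qquad\delta_n=\Lambda h^\beta,\qquad\eta=\frac1{\log n}.$$
Note that $\Lambda$ grows faster than every power of $\log n$ and more slowly than every positive power of $n$. Put $c_0=\nu/(d+3)$ and $M=\lceil1/c_0\rceil$, and define the convex sets $\mathcal X_j=\{z:\operatorname{dist}(z,\mathcal X^c)\ge j\eta\}$.

Directions are compared by the pseudometric $\angle(\gamma,\gamma')=\{1-(\gamma^\top\gamma')^2\}^{1/2}\le\|\gamma-\gamma'\|$. Let $\mathcal G$ be a maximal $(h/\Lambda)$-separated subset of $\Gamma_n$ in Euclidean distance.

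A *kernel of order $\ell$* is a bounded, compactly supported function with integral one whose moments of orders $1,\dots,\ell$ vanish. A subscript denotes the usual rescaling, which preserves the integral. Fix a radial kernel $S$ of order $\ell$ supported in the unit ball of $\mathbb R^d$. Its one-dimensional marginal $k$ is an even kernel of order $\ell$ and is the same in all directions.

*One-step averages.* Let $\psi(t)=\tau-1\{t\le0\}$. Given a pilot $\theta'$, an estimate $\hat w$, and a block of $N$ observations, we estimate $\int\omega\theta$ by
$$I(\omega)=\int\omega\theta'+\frac1N\sum_i\frac{\omega(X_i)}{\hat w(X_i)}\,\psi\{Y_i-\theta'(X_i)\}.\tag{2}$$

*Selection of a direction.* Take a point $z$, a bandwidth $\sigma$, a radius $R\le1$ and a set $\mathcal G'\subset\mathcal G$. Let $\mu_\gamma$ be the image of the signed measure $S_R(y)\,dy$ under orthogonal projection onto $\gamma^\perp$. Put
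$$U_\gamma=I\{(S_\sigma*\mu_\gamma)(z-\cdot)\},\qquad U_{\gamma\gamma'}=I\{(S_\sigma*\mu_\gamma*\mu_{\gamma'})(z-\cdot)\}.$$
Define $\operatorname{Sel}(z;\sigma,R,\mathcal G')$ as the value of $U_\gamma$ at a minimizer over $\mathcal G'$ of
$$Q(\gamma)=\max_{\gamma'\in\mathcal G'}|U_{\gamma\gamma'}-U_{\gamma'}|.$$

Split the sample into $M+3$ small blocks of size $m=\lfloor n/\sqrt{\log n}\rfloor$ and a main block containing the rest. Let $R_0=\min\{1,\operatorname{dist}(x,\mathcal X^c)\}/4$. The estimator is computed as follows; $K_0$, $b$, $K$, $h_\gamma$ and $t_\gamma$ are specified in Section 2.2.

**Step 0.** Use the cubes of a grid of side $b_0=n^{-1/(d+3)}$ that lie in $\mathcal X$. On each cube, let $\tilde\theta_0$ be the sample $\tau$-quantile of the responses and $\hat p$ the histogram estimate, both from the first small block. Let $\hat w$ be $(2mb_0^{d+1})^{-1}$ times the number of observations of the second small block that fall in the cube and satisfy $|Y_i-\tilde\theta_0(X_i)|\le b_0$.

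**Step 1.** For $j=1,\dots,M$, use a new small block and the pilot $\tilde\theta_{j-1}$ to compute
$$\tilde\theta_j(z)=\operatorname{Sel}(z;h,\eta/3,\mathcal G)$$
on a maximal $n^{-1/\nu}$-separated subset of $\mathcal X_{j+1}$. Extend it to $\mathcal X_{j+1}$ by nearest neighbours. From now on the pilot in (2) is $\tilde\theta=\tilde\theta_M$.

**Step 2.** Form the set of plausible directions
$$\hat\Gamma=\{\gamma\in\Gamma_n:\ |\tilde\theta(z)-\tilde\theta(z')|\le2\delta_n\text{ for all }z,z'\in\mathcal X_{M+1}\text{ with }\gamma^\top(z-z')=0\}.$$
Let $\hat\rho$ be its $\angle$-diameter, and choose $\tilde\gamma\in\hat\Gamma$ by a fixed rule. Let $\hat v$ be the convolution of $(\hat w^2/\hat p)1_{\mathcal X_{M+4}}$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $\eta$.

**Step 3.** On the main block compute the oversmoothed estimate
$$\bar\theta=\operatorname{Sel}(x;H,R_0,\mathcal G).$$
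For an even kernel $W$ of order $\ell$, define on the main block the contrast $T(\gamma;W,\sigma)=I(\omega)$, where for $t\in\mathbb R$ and $s\in\gamma^\perp$,
$$\omega(x+t\gamma+s)=\{W_\sigma(t)-k_H(t)\}\pi_\gamma(s),\qquad\pi_\gamma(s)=\frac{\hat v(x+s)}{\int_{\gamma^\perp}\hat v(x+s')\,ds'}.\tag{3}$$
On the last small block define the localized estimate
$$\operatorname{Loc}(\gamma)=\operatorname{Sel}\big(x;\ h(\log n)^{-1/12},\ R_0,\ \{\gamma'\in\mathcal G:\angle(\gamma',\gamma)\le2\Lambda^2h\}\big).$$

**Step 4.** Use the first of the following rules that applies.

- (a) If $\beta>1$ and $\hat\rho\le h/\Lambda$, take $\bar\theta+T(\tilde\gamma;K_0,b)$.
- (b) If $\hat\rho\le\Lambda^2h$, take $\operatorname{Loc}(\tilde\gamma)$.
- (c) If $|T(\gamma;K,h_\gamma)|>(1+1/\log\log n)\,t_\gamma$ for some $\gamma\in\mathcal G$, take $\operatorname{Loc}(\gamma)$ for the first such $\gamma$.
- (d) Otherwise take $\bar\theta$.

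Project the result onto $[\tilde\theta(x)-\delta_n,\tilde\theta(x)+\delta_n]$ and then onto $[-n,n]$. This gives $\hat\theta(x)$. If a required quantity is undefined, set $\hat\theta(x)=0$.

### 2.2. Selection of bandwidth

In rule (a), $K_0$ is any even kernel of order $\ell$, and $b$ is any sequence with
$$(\log n)^{-1/4}\le n^{1/(2\beta+1)}b=O(1).$$
For $\beta=2$ this covers the usual compactly supported symmetric kernels, bandwidths of order $n^{-1/5}$, and mild undersmoothing.

The choices in rule (c) determine the minimax constant. They rest on the following known result.

**Optimal Recovery Lemma** ([13,18]; see also [19]). *For every $\beta>0$, the supremum*
$$\kappa_\beta=\sup\{g(0):g\in\Sigma(\beta,1),\ \|g\|_2\le1\}$$
*is attained by an even, compactly supported function $\phi$ with $\|\phi\|_2=1$. The kernel $K=\phi/\int\phi$ satisfies*
$$B+\|K\|_2=\kappa_\beta,\qquad\text{where }B=\sup_{g\in\Sigma(\beta,1)}\Big|\int Kg-g(0)\Big|.\tag{4}$$

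Since $B$ is finite, $K$ has order $\ell$. For $\beta\le1$,
$$\phi(t)=(\kappa_\beta-|t|^\beta)_+,\qquad\kappa_\beta=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}.$$

Define
$$J(\gamma)=\frac1{\tau(1-\tau)}\int_{\gamma^\perp}v(x+s)\,ds,\qquad D=2(d-1)\Big(\frac1{2\beta+1}-a\Big),$$
with $v=0$ outside $\mathcal X$. Define $\hat J$ in the same way from $\hat v$. We take
$$h_\gamma=\Big\{\frac{D\log n}{nL^2\hat J(\gamma)}\Big\}^{1/(2\beta+1)},\qquad t_\gamma=\|K\|_2Lh_\gamma^\beta.\tag{5}$$
If $D\le0$, then $\hat\rho\le4n^{-a}\le\Lambda^2h$ for large $n$, so (5) is not needed.

## 3. Large sample properties

### 3.1. Asymptotic normality

The quantities $d\ge2$, $\tau$, $\beta$, $L$, $\nu$, $a$, $\mathcal X$ and $x$ are fixed. So is a constant $A$, which the estimator does not use.

**Assumptions**

(i) On $\mathcal X$, $A^{-1}\le p\le A$ and $|p(z)-p(z')|\le A\|z-z'\|^\nu$.

(ii) For $z,z'\in\mathcal X$ and $t,t'\in\mathbb R$, we have $\int_{-\infty}^0f(y|z)\,dy=\tau$, $f(t|z)\le A$, $f(0|z)\ge A^{-1}$, and
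$$|f(t|z)-f(t'|z')|\le A(|t-t'|+\|z-z'\|^\nu).$$

(iii) $\gamma_0\in\Gamma_n$, $g_0\in\Sigma(\beta,L)$, and $|g_0^{(j)}(0)|\le A$ for $0\le j\le\ell$.

Let $\mathcal P_n$ be the set of $(\gamma_0,g_0,p,f)$ satisfying (i)–(iii). The link may be constant. The errors need no moments, and their law may depend on all the covariates.

**Theorem 1.** *Let $\beta>1$, and take any sequence of models in $\mathcal P_n$. Suppose that one of the following holds:*

1. *$a>1/(2\beta+1)$;*
2. *for some fixed compact $\mathcal C\subset\mathcal X$ and some $c_1<(\beta-1)/(2\beta+1)$, we have $\max_{\mathcal C}\theta-\min_{\mathcal C}\theta\ge n^{-c_1}$ for all large $n$.*

*Then*
$$\frac{\{nbJ(\gamma_0)\}^{1/2}}{\|K_0\|_2}\Big\{\hat\theta(x)-\int K_0(t)g_0(u+bt)\,dt\Big\}\xrightarrow{D}N(0,1).$$

**Proof.** See Appendix. □

**Remark 1.** Every fixed $\theta$ that is nonconstant on $\mathcal X$ satisfies condition 2. For such a model with $\beta=2$ and continuous $g_0''$, the conclusion reads
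$$(nb)^{1/2}\Big\{\hat\theta(x)-\theta(x)-\tfrac12b^2g_0''(u)\!\int\! t^2K_0\Big\}\xrightarrow{D}N\Big(0,\ \frac{\tau(1-\tau)\int K_0^2}{f_U(u)\,E\{f(0|X)^2\mid U=u\}}\Big),$$
where $U=X^\top\gamma_0$ has density $f_U$. Theorems 1 and 2 of [1] have the same bias. Their variance has $[E\{f(0|X)\mid U=u\}]^2$ in place of the conditional second moment. By Jensen's inequality the present variance is no larger. It is strictly smaller unless $f(0|\cdot)$ is constant on $\{z\in\mathcal X:z^\top\gamma_0=u\}$.

### 3.2. Exact minimax risk

For $0\le a<1/(2\beta+1)$, put
$$r_n(\gamma)=\kappa_\beta L^{1/(2\beta+1)}\Big\{\frac{D\log n}{nJ(\gamma)}\Big\}^{\beta/(2\beta+1)}.$$
Here $J$ is computed from the densities of the model under consideration.

**Theorem 2.** *Let $\beta>0$ and $0\le a<1/(2\beta+1)$. For all $\varepsilon>0$ and $q\ge1$,*
$$\sup_{\mathcal P_n}P\{|\hat\theta(x)-\theta(x)|>(1+\varepsilon)r_n(\gamma_0)\}\to0,\qquad\limsup_{n\to\infty}\ \sup_{\mathcal P_n}E\Big|\frac{\hat\theta(x)-\theta(x)}{r_n(\gamma_0)}\Big|^q\le1.$$

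**Proof.** See Appendix. □

The next theorem shows that the constant cannot be lowered, even near a given pair of densities and a given direction. When $a=0$, the direction $\gamma_*$ is arbitrary.

**Theorem 3.** *Let $\beta>0$ and $0\le a<1/(2\beta+1)$. Let $(p,f)$ satisfy (i) and (ii) with a constant smaller than $A$. For each $\varepsilon\in(0,1)$ there are finite sets $\mathcal P_n'\subset\mathcal P_n$ with the following properties. Their covariate density is $p$. Uniformly over them, the index tends to $\gamma_*$, the quantile function tends to $0$, and the error density tends to $f$. For every $q\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \max_{\mathcal P_n'}E\Big|\frac{\check\theta-\theta(x)}{r_n(\gamma_0)}\Big|^q\ge(1-\varepsilon)^q,$$
*where the infimum is over all estimators. Consequently,*
$$\lim_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P_n}E\Big|\frac{\check\theta-\theta(x)}{r_n(\gamma_0)}\Big|^q=1.$$

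**Proof.** See Appendix. □

**Corollary.** *Let $a=0$ and $\varepsilon\in(0,1)$. The interval*
$$\hat\theta(x)\pm(1+\varepsilon)\kappa_\beta L\max_{\gamma\in\mathcal G}h_\gamma^\beta$$
*has coverage tending to one uniformly over $\mathcal P_n$. Its half-length is $\{1+\varepsilon+o_p(1)\}\max_\gamma r_n(\gamma)$.*

*Conversely, take any interval whose coverage is at least $1-\alpha-o(1)$ uniformly over $\mathcal P_n$. At $\theta\equiv0$, with $(p,f)$ as in Theorem 3, its half-length is at least $(1-\varepsilon)\max_\gamma r_n(\gamma)$ with probability at least $1-2\alpha-o(1)$.*

**Proof.** See Appendix. □

## 4. Numerical examples

The following values are exact evaluations of the formulas. In both examples $\tau=1/2$, $a=0$, and $Z$ is standard normal and independent of $X$.

### 4.1. Example 1

Let $X$ be uniform on the unit disc, $x=0$, $\beta=1$ and $Y=g_0(X^\top\gamma_0)+Z$. Then $J=4/\pi^2$ in every direction, $D=2/3$ and $\kappa_1=(3/2)^{1/3}$. Hence
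$$r_n=\{\pi^2L\log n/(4n)\}^{1/3}.$$
This constant is optimal when the error law is unknown, as in Theorem 3.

### 4.2. Example 2

Let $X=(X^{(1)},X^{(2)})$ be uniform on $(-1,1)^2$, and let $Y=g_0(X^{(1)})+\exp(\lambda X^{(2)})Z$, with $g_0$ as in Remark 1. The ratio of the variance in Remark 1 to that in [1] is $\tanh(\lambda)/\lambda$. This is about $0.76$ for $\lambda=1$ and $0.48$ for $\lambda=2$, and it tends to zero as $\lambda\to\infty$.

## 5. Conclusions

Under Assumptions (i)–(iii), we have found the exact pointwise minimax constant of the single-index quantile model and its dependence on prior knowledge of the index. For $\beta>1$, the estimator attaining it also has a normal limit at the univariate rate at every nonconstant quantile function.

The construction is theoretical. It searches a grid of directions, and some remainders decrease very slowly. We have not treated unknown $(\beta,L)$, sup-norm loss, or the exact risk at the boundary value $a=1/(2\beta+1)$.

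## Appendix

All bounds in A.1 and A.2 hold for large $n$, uniformly over $\mathcal P_n$. The positive constants $c,C$ depend only on the fixed quantities and tuning choices. We write $s\preceq t$ if $s\le(\log n)^Ct$.

By (iii), $\theta$ is uniformly bounded and uniformly $\nu$-Hölder on $\mathcal X$. Taylor's formula gives $|S_\sigma*\theta-\theta|\le C\sigma^\beta$. Fix $\gamma^\circ\in\mathcal G$ with $\|\gamma^\circ-\gamma_0\|\le h/\Lambda$. Volume comparison on the sphere gives, for every $\gamma$,
$$|\mathcal G|\le C(1+n^{-a}\Lambda/h)^{d-1},\qquad|\{\gamma'\in\mathcal G:\angle(\gamma',\gamma)\le2\Lambda^2h\}|\le C\Lambda^{3(d-1)}.\tag{6}$$

### A.1. Proof of Theorem 1

We begin with four lemmas, which are also used for Theorem 2.

**Lemma 1.** *Let $\theta'$ and $\hat w$ in (2) be nonrandom. Suppose that on a set $\mathcal S\subset\mathcal X$ we have $|\hat w-w|\preceq n^{-c_0}$ and $|\theta'-\theta|\le\Delta$, where $\Delta\preceq n^{-c_0}$.*

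*(a) If $\omega$ is supported in $\mathcal S$ and $\|\omega\|_1\le C$, then $|EI(\omega)-\int\omega\theta|\preceq n^{-c_0}\Delta$.*

*(b) Suppose that $\mathcal S$ contains the ball of radius $\sigma+2R$ about $z$, that $\gamma^\circ\in\mathcal G'$, and that $0<t\le N\sigma R^{d-1}$. With probability at least $1-4|\mathcal G'|^2e^{-t}$,*
$$|\operatorname{Sel}(z;\sigma,R,\mathcal G')-S_\sigma*\theta(z)|\le C\Big(\frac t{N\sigma R^{d-1}}\Big)^{1/2}+C\Big(\frac h\Lambda\Big)^\beta+(\log n)^Cn^{-c_0}\Delta.$$

**Proof.** By (ii), on $\mathcal S$,
$$E[\psi\{Y-\theta'(X)\}\mid X=z]=f(0|z)(\theta-\theta')(z)+O(\Delta^2).$$
Hence $EI(\omega)-\int\omega\theta=\int\omega(w/\hat w-1)(\theta-\theta')+O(\Delta^2)$. This proves (a).

The measure $\mu_\gamma$ has total variation at most $C$, and its density on $\gamma^\perp$ is bounded by $CR^{1-d}$. So all weights defining $U_\gamma$ and $U_{\gamma\gamma'}$ satisfy
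$$\|\omega\|_1\le C,\qquad\|\omega\|_\infty+\|\omega\|_2^2\le C/(\sigma R^{d-1}).$$
Let $\xi$ be the maximum of $|I(\omega)-\int\omega\theta|$ over these weights. By (a), Bernstein's inequality and a union bound, with the stated probability $\xi$ is at most the sum of the first and third terms in (b).

Next,
$$\mu_\gamma*\theta(z)=\int k(s)\,g_0\{z^\top\gamma_0-sR\angle(\gamma,\gamma_0)\}\,ds,$$
so $\|\mu_{\gamma^\circ}*\theta-\theta\|_\infty\le C(h/\Lambda)^\beta$. It follows that $Q(\gamma^\circ)\le2\xi+C(h/\Lambda)^\beta$. Let $\gamma$ minimize $Q$. Since $U_{\gamma\gamma^\circ}=U_{\gamma^\circ\gamma}$,
$$|U_\gamma-S_\sigma*\theta(z)|\le Q(\gamma^\circ)+Q(\gamma)+|U_{\gamma^\circ}-S_\sigma*\theta(z)|\le5\xi+C(h/\Lambda)^\beta.\qquad\square$$

**Lemma 2.** *There is an event $\mathcal E$, determined by the first $M+2$ small blocks, with $P(\mathcal E^c)\le e^{-c\log^2n}$, on which*
$$\sup_{\mathcal X_1}(|\hat p-p|+|\hat w-w|)\preceq n^{-c_0},\qquad\sup_{\mathcal X_{M+1}}|\tilde\theta-\theta|\preceq h^\beta.$$
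*In particular, $\gamma_0\in\hat\Gamma$ on $\mathcal E$.*

**Proof.** The cubes of Step 0 cover $\mathcal X_1$, and their number is polynomial in $n$. Each statement below holds simultaneously over the cubes or grid points, outside an event of probability $e^{-c\log^2n}$.

By Bernstein's inequality, $|\hat p-p|\preceq b_0^\nu=n^{-c_0}$. In particular, each cube contains at least $cmb_0^d$ points of the first block. Consider a cube with centre $z$. For $C$ large and $X$ in the cube, (ii) gives
$$P\{Y\le\theta(z)+Cb_0^\nu\mid X\}\ge\tau+b_0^\nu,\qquad P\{Y\le\theta(z)-Cb_0^\nu\mid X\}\le\tau-b_0^\nu.$$
Since $mb_0^{d+2\nu}\ge n^c$, Hoeffding's inequality yields $|\tilde\theta_0-\theta|\le Cb_0^\nu$.

Given the first block, the mean of $\hat w$ is then $w+O(b_0^\nu)$. Its deviation is at most $C\{\log^2n/(mb_0^{d+1})\}^{1/2}\preceq b_0$. This proves the first bound.

Now apply Lemma 1(b) at each grid point of Step 1, conditionally on the earlier blocks, with $t=\log^2n$ and $\mathcal S=\mathcal X_j$. There are polynomially many points and directions. Induction gives
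$$\sup_{\mathcal X_{j+1}}|\tilde\theta_j-\theta|\preceq h^\beta+n^{-(j+1)c_0}.$$
The hypothesis on $\Delta$ persists because $\beta/(2\beta+1)\ge\nu/3>c_0$. Take $j=M$. Since $\delta_n=\Lambda h^\beta$, we have $|\tilde\theta-\theta|\le\delta_n$ on $\mathcal X_{M+1}$, and so $\gamma_0\in\hat\Gamma$. □

For the rest of A.1 and in A.2, we condition on the first $M+2$ small blocks and suppose that $\mathcal E$ holds. Lemma 1(a) shows that every contrast (3) with $\sigma=O(h)$ satisfies
$$ET=\int\omega\theta+O(h^\beta/\log n).\tag{7}$$
Lemma 1(b) with $t=\log^2n$ shows that, with probability at least $1-e^{-c\log^2n}$,
$$\bar\theta=\int k_H(t)g_0(u+t)\,dt+O(h^\beta/\log n).\tag{8}$$
Here we used $\{\log^2n/(nH)\}^{1/2}=h^\beta/\log n$.

**Lemma 3.** *Let $W$ be a fixed even kernel of order $\ell$, let $\sigma=O(h)$, and write $T=T(\gamma;W,\sigma)$. The following hold uniformly in $\gamma$.*

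*(a) $c\le J(\gamma)\le C$ and $\hat J(\gamma)=J(\gamma)+O(\eta^\nu)$.*

*(b) The summands of $T$ in (2) are bounded by $C/\sigma$, and*
$$\operatorname{Var}T=\{1+O((\log n)^{-c})\}\frac{\|W\|_2^2}{n\sigma\hat J(\gamma)}.$$

*(c) If $\angle(\gamma,\gamma_0)\le h/\Lambda$, then $\hat J(\gamma)=J(\gamma_0)+O(\eta^\nu)$ and*
$$ET=\int\{W_\sigma(t)-k_H(t)\}g_0(u+t)\,dt+O(h^\beta/\log n).$$

**Proof.** (a) The set $\mathcal X$ is bounded and contains a ball about $x$. This gives the bounds on $J$. The function $\hat v$ is supported in $\mathcal X_{M+3}$, with $0\le\hat v\le C$ and $\|\nabla\hat v\|\le C/\eta$. On $\mathcal X_{M+5}$ we have $|\hat v-v|\le C\eta^\nu$.

By convexity, $x+(1-C\eta)(\mathcal X-x)\subset\mathcal X_{M+5}$. So in each hyperplane through $x$, the set $\mathcal X\setminus\mathcal X_{M+5}$ has measure $O(\eta)$. Therefore the integrals of $\hat v$ and of $\hat v^2/v$ over $(x+\gamma^\perp)\cap\mathcal X$ both equal $\tau(1-\tau)J(\gamma)+O(\eta^\nu)$. This proves (a).

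(b) Put $V=W_\sigma-k_H$. This function is even, is supported in $[-H,H]$, and annihilates polynomials of degree at most $\ell$. Also
$$\|V\|_1\le C,\qquad\|V\|_\infty\le C/\sigma,\qquad\|V\|_2^2=\sigma^{-1}\|W\|_2^2\{1+O(\sqrt{\sigma/H})\}.$$
On the support of $\omega$, the conditional mean of $\psi^2\{Y-\tilde\theta(X)\}$ is $\tau(1-\tau)+O(\delta_n)$. Moreover $p/w^2=1/v$, and $v$ is $\nu$-Hölder on $\mathcal X$. Thus a summand has second moment
$$\{1+O(n^{-c})\}\,\tau(1-\tau)\|V\|_2^2\int\frac{\pi_\gamma(s)^2}{v(x+s)}\,ds=\{1+O(\eta^\nu)\}\frac{\|V\|_2^2}{\hat J(\gamma)}.$$
Its mean is $O(\delta_n)$. The main block has $n\{1-O((\log n)^{-1/2})\}$ observations, and (b) follows.

(c) The function $\hat J$ is even. Rotating the hyperplane shows that it is $(C/\eta)$-Lipschitz. This gives the first claim.

Put $\lambda=|\gamma^\top\gamma_0|$. As $V$ is even,
$$\int\omega\theta=\iint V(t)\,g_0(u+\lambda t+s^\top\gamma_0)\,\pi_\gamma(s)\,ds\,dt.\tag{9}$$
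On the support of the integrand, the argument of $g_0$ differs from $u+t$ by at most $Ch/\Lambda$. Subtract from $g_0$ its Taylor polynomial of degree $\ell$ at $u$. This changes neither (9) nor $\int V(t)g_0(u+t)\,dt$.

If $\beta\le1$, the remainder is $\beta$-Hölder. If $\beta>1$, its derivative is $O(H^{\beta-1})$ within $2H$ of $u$. So the two integrals differ by $\preceq h^\beta\Lambda^{-\min(\beta,1)}$. Now apply (7). □

The next lemma says that $\hat\Gamma$ can be large only if the link is nearly flat.

**Lemma 4.** *If $\hat\rho>0$, then for all $z,z'\in\mathcal X_{M+2}$,*
$$|\theta(z)-\theta(z')|\le4\delta_n\Big\{1+\frac{3|\gamma_0^\top(z-z')|}{\eta\hat\rho}\Big\}.$$

**Proof.** Some $\gamma\in\hat\Gamma$ has $\rho=\angle(\gamma,\gamma_0)\ge\hat\rho/3$. Choose a unit vector $e\perp\gamma$ with $e^\top\gamma_0=\rho$. For $z\in\mathcal X_{M+2}$ and $|s|\le\eta$, both $z$ and $z+se$ lie in $\mathcal X_{M+1}$. The definition of $\hat\Gamma$ and Lemma 2 give $|\theta(z+se)-\theta(z)|\le4\delta_n$.

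Thus $|g_0(t')-g_0(t)|\le4\delta_n$ whenever $t$ lies in the interval $\gamma_0^\top\mathcal X_{M+2}$ and $|t'-t|\le\eta\rho$. Sum this bound over steps of length at most $\eta\rho$. □

We now prove Theorem 1. Under condition 1, $\hat\rho\le4n^{-a}\le h/\Lambda$. Under condition 2, suppose that $\hat\rho>h/\Lambda$. Lemma 4 would give
$$\max_{\mathcal C}\theta-\min_{\mathcal C}\theta\preceq\Lambda^2h^{\beta-1},$$
which contradicts the lower bound $n^{-c_1}$. So rule (a) is used in both cases.

Write $T=T(\tilde\gamma;K_0,b)$. Since $\gamma_0\in\hat\Gamma$, we have $\angle(\tilde\gamma,\gamma_0)\le h/\Lambda$. On the event (8), Lemma 3(c) gives
$$\bar\theta+T=\int K_0(t)g_0(u+bt)\,dt+(T-ET)+O(h^\beta/\log n).\tag{10}$$
The remainder is $o(n^{-\beta/(2\beta+1)})$, and hence $o((nb)^{-1/2})$.

By Lemma 3, $\operatorname{Var}T\sim\|K_0\|_2^2/\{nbJ(\gamma_0)\}$ and the summands are $O(1/b)$. Since $nb\to\infty$, Lyapunov's theorem applies, uniformly over the conditioning values in $\mathcal E$.

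Finally, $\bar\theta+T-\theta(x)=o_p(\delta_n)$ and $\tilde\theta(x)-\theta(x)=o(\delta_n)$. So the two projections have no effect with probability tending to one. As $P(\mathcal E)\to1$, the theorem follows. □

### A.2. Proof of Theorem 2

The following lemma shows that a large contrast must point close to the true direction.

**Lemma 5.** *If $\hat\rho>\Lambda^2h$ and $\angle(\gamma,\gamma_0)>\Lambda^2h$, then $ET(\gamma;K,h_\gamma)=O(h^\beta/\log n)$.*

**Proof.** By Lemma 3(a), $h_\gamma$ is of exact order $h$. Put $V=K_{h_\gamma}-k_H$ and $\rho=\angle(\gamma,\gamma_0)$. Choose a unit vector $e\perp\gamma$ with $e^\top\gamma_0=\rho$. Translate $s$ by $\lambda te/\rho$ in (9). Using $\int V=0$ and $\int\pi_\gamma=1$, we obtain
$$\int\omega\theta=\int V(t)\int_{\gamma^\perp}\{\theta(x+s)-\theta(x)\}\{\pi_\gamma(s-\lambda te/\rho)-\pi_\gamma(s)\}\,ds\,dt.$$
The translation has length at most $H/\rho=o(\eta)$. So only points $x+s\in\mathcal X_{M+2}$ contribute, and the second factor in braces has $L^1$ norm at most $CH/(\rho\eta)$.

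Since $|s^\top\gamma_0|\le C\rho$, Lemma 4 bounds the first factor by $C\delta_n\{1+\rho/(\eta\hat\rho)\}$. Hence
$$\Big|\int\omega\theta\Big|\preceq\delta_nH\Big(\frac1\rho+\frac1{\hat\rho}\Big)\preceq\frac{h^\beta}\Lambda.$$
Now apply (7). □

Call an event *negligible* if its probability is at most $C\exp\{-c(\log n)^{1/3}\}$. Note that $r_n(\gamma_0)$ is of exact order $h^\beta$. We show that, outside a negligible event, the output of Step 4 has error at most $\{1+o(1)\}r_n(\gamma_0)$. We may assume (8).

*Rule (a).* Expansion (10) holds, and its first term is $\theta(x)+O(b^\beta)=\theta(x)+o(h^\beta)$. By Bernstein's inequality, outside a negligible event,
$$|T-ET|\le C\{(\log n)^{1/3}/(nb)\}^{1/2}\le C(\log n)^{7/24}n^{-\beta/(2\beta+1)}.$$
This is $o(h^\beta)$, because $\beta>1$ gives $\beta/(2\beta+1)>1/3>7/24$.

*Rule (b).* Let $\gamma$ be any direction chosen independently of the last small block, with $\angle(\gamma,\gamma_0)\le\Lambda^2h$. The set searched by $\operatorname{Loc}(\gamma)$ contains $\gamma^\circ$. By (6), it has at most $\exp\{C(\log n)^{1/4}\}$ members. Apply Lemma 1(b) with $t=(\log n)^{1/3}$. Outside a negligible event,
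$$|\operatorname{Loc}(\gamma)-\theta(x)|\le C\Big\{\frac{(\log n)^{1/3+1/2+1/12}}{nh}\Big\}^{1/2}+o(h^\beta)=o(h^\beta).\tag{11}$$
Under rule (b), this applies to $\gamma=\tilde\gamma$.

*Rules (c) and (d).* Here $\hat\rho>\Lambda^2h$. Write $T_\gamma=T(\gamma;K,h_\gamma)$ and $\varepsilon_n=1/\log\log n$. By (5) and Lemma 3(b),
$$\operatorname{Var}T_\gamma=\{1+O((\log n)^{-c})\}\,t_\gamma^2/(D\log n).$$
The summands are $O(1/h)$ and have variance of exact order $1/h$, while $t_\gamma=O(h^\beta)$. Bernstein's inequality therefore gives, for $0<s\le2$,
$$P(|T_\gamma-ET_\gamma|>st_\gamma)\le2\exp\Big[-\{1-C(\log n)^{-c}\}\frac{s^2D}2\log n\Big].\tag{12}$$
By (6), $\log|\mathcal G|\le(D/2)\log n+C(\log n)^{1/4}$. Apply (12) with $s=1+\varepsilon_n/2$ to every $\gamma\in\mathcal G$, and with $s=\varepsilon_n$ to $\gamma^\circ$. Outside a negligible event,
$$|T_\gamma-ET_\gamma|\le(1+\varepsilon_n/2)t_\gamma\quad(\gamma\in\mathcal G),\qquad|T_{\gamma^\circ}-ET_{\gamma^\circ}|\le\varepsilon_nt_{\gamma^\circ}.\tag{13}$$

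Suppose that rule (c) is used. By Lemma 5 and (13), no direction with $\angle(\gamma,\gamma_0)>\Lambda^2h$ exceeds its threshold. So the selected direction is within $\Lambda^2h$ of $\gamma_0$. It is independent of the last small block, and (11) applies.

Suppose that rule (d) is used. Then (13) gives $|ET_{\gamma^\circ}|\le(1+2\varepsilon_n)t_{\gamma^\circ}$. By (8), Lemma 3(c) and (4),
$$\begin{aligned}|\bar\theta-\theta(x)|&\le\Big|\int K_{h_{\gamma^\circ}}(t)g_0(u+t)\,dt-g_0(u)\Big|+|ET_{\gamma^\circ}|+o(h^\beta)\\&\le Lh_{\gamma^\circ}^\beta(B+\|K\|_2)+o(h^\beta)=\{1+o(1)\}r_n(\gamma_0).\end{aligned}$$
The last equality uses $\hat J(\gamma^\circ)=J(\gamma_0)+o(1)$.

On $\mathcal E$, both projection intervals contain $\theta(x)$, so projection does not increase the error. Together with Lemma 2, this proves the first assertion.

The final error is at most $2\delta_n$ on $\mathcal E$, and it is always at most $n+C$. Removing the conditioning, we get
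$$E\Big|\frac{\hat\theta(x)-\theta(x)}{r_n(\gamma_0)}\Big|^q\le1+o(1)+C\Lambda^qe^{-c(\log n)^{1/3}}+Cn^{2q}e^{-c\log^2n}=1+o(1).\qquad\square$$

### A.3. Proof of Theorem 3

In this proof, $J$ and $r_n$ refer to the given pair $(p,f)$. Let $P_0$ be the law of the sample with these densities and $\theta\equiv0$.

*The alternatives.* Choose unit vectors $\gamma_1,\dots,\gamma_N$ within $n^{-a}/\log n$ of $\gamma_*$ such that
$$\angle(\gamma_j,\gamma_l)\ge h\log^2n\quad(j\ne l),\qquad\log N=\{D/2+o(1)\}\log n.$$
A maximal packing has these properties. Define $h_1$ by $L^2h_1^{2\beta+1}=(1-\varepsilon)D\log n/\{nJ(\gamma_*)\}$. For either choice of sign, put
$$\theta_j(z)=\pm Lh_1^\beta\phi\{\gamma_j^\top(z-x)/h_1\}.$$
These are single-index functions satisfying (iii) for large $n$. Moreover $\theta_j(x)=\pm s_n$, where
$$s_n=\kappa_\beta Lh_1^\beta\ge(1-\varepsilon)r_n(\gamma_*).$$

Fix a small $\iota>0$. Let $\chi_+$ equal $0$ on $(-\infty,\iota]$ and $1$ on $[2\iota,\infty)$, and be linear in between. Put $\chi_-(y)=\chi_+(-y)$ and
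$$m_\pm(z)=\int\chi_\pm(y)f(y|z)\,dy,\qquad\chi(y,z)=\frac{\chi_+(y)}{m_+(z)}-\frac{\chi_-(y)}{m_-(z)}.$$
We have $m_+(z)=1-\tau-\int_0^{2\iota}(1-\chi_+)f(y|z)\,dy$, and a similar formula for $m_-$. So $\chi$ is bounded, Lipschitz in $y$ and $\nu$-Hölder in $z$. It also satisfies
$$\int\chi f\,dy=0,\qquad\int_{-\infty}^t\chi f\,dy=-1\quad(|t|\le\iota),\qquad\int\chi^2f\,dy\le\frac{1+C\iota}{\tau(1-\tau)}.\tag{14}$$

Let $\alpha_j(z)=\int_0^{\theta_j(z)}f(y|z)\,dy$ and $\zeta_j(y,z)=\alpha_j(z)\chi(y,z)$. Under $P_j$, let $X$ have density $p$, and let $Y$ have conditional density $f(y|z)\{1+\zeta_j(y,z)\}$. For large $n$ this is a density. By (14), its $\tau$-quantile is exactly $\theta_j(z)$. The corresponding error density is
$$f\{t+\theta_j(z)\mid z\}\,[1+\alpha_j(z)\chi\{t+\theta_j(z),z\}].$$
The sup norms of $\theta_j$ and $\alpha_j$ are $O(h^\beta)$, and their $\nu$-Hölder seminorms are $O(h^{\beta-\nu})=o(1)$. So this density tends to $f$ uniformly, and it satisfies (ii) with constant $A$ for large $n$. Let $\mathcal P_n'$ consist of these $2N$ models.

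*Their information.* The integral of $v$ over $\{z:\gamma^\top(z-x)=t\}$ is continuous in $(\gamma,t)$ for small $|t|$. This follows by dominated convergence, since a hyperplane that meets $\mathcal X$ intersects its boundary in a set of $(d-1)$-dimensional measure zero. In particular, the normalizing error of every model in $\mathcal P_n'$ is $\{1+o(1)\}r_n(\gamma_*)$.

Since $\alpha_j=\{1+o(1)\}f(0|\cdot)\theta_j$ and $\|\phi\|_2=1$, (14) also gives, uniformly in $j$,
$$nE_0\zeta_j^2\le\{1+C\iota+o(1)\}\,nL^2h_1^{2\beta+1}J(\gamma_*).$$
Choose $\iota$ so small that the right side is at most $2(1-\varepsilon/2)\log N$ for large $n$.

For $j\ne l$, the supports of $\theta_j$ and $\theta_l$ intersect within $\mathcal X$ in a set of volume at most $Ch^2/\angle(\gamma_j,\gamma_l)$. Hence
$$n|E_0\zeta_j\zeta_l|\le Cnh^{2\beta+1}/\log^2n=C/\log n.\tag{15}$$

*The mixtures.* Fix the sign. Let $\mathcal L_j=\prod_i\{1+\zeta_j(Y_i,X_i)\}$ be the likelihood ratio of $P_j$ to $P_0$. As $\|\zeta_j\|_\infty\to0$, the mean of $\log\mathcal L_j$ under $P_j$ is
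$$nE_0\{(1+\zeta_j)\log(1+\zeta_j)\}=\{\tfrac12+o(1)\}nE_0\zeta_j^2\le\{1-\varepsilon/2+o(1)\}\log N.$$
Its variance is $O(\log n)$. Put $\mathcal L_j'=\mathcal L_j1\{\mathcal L_j\le N^{1-\varepsilon/4}\}$. By Chebyshev's inequality,
$$E_0\mathcal L_j'=P_j(\mathcal L_j\le N^{1-\varepsilon/4})\to1$$
uniformly in $j$. By (15),
$$E_0\Big(\frac1N\sum_j\mathcal L_j'\Big)^2\le N^{-\varepsilon/4}+\max_{j\ne l}(1+E_0\zeta_j\zeta_l)^n=1+o(1).$$
Thus $N^{-1}\sum_j\mathcal L_j'\to1$ in $L^2(P_0)$. The part removed by truncation is nonnegative and has mean $o(1)$. So $N^{-1}\sum_j\mathcal L_j\to1$ in $L^1(P_0)$. The uniform mixtures $\bar P_+$ and $\bar P_-$ for the two signs therefore satisfy
$$\|\bar P_\pm-P_0\|_{TV}\to0.\tag{16}$$

By convexity, $|t-s_n|^q+|t+s_n|^q\ge2s_n^q$ for every real $t$. So every estimator satisfies
$$\max_{\mathcal P_n'}E|\check\theta-\theta(x)|^q\ge s_n^q\int\min(d\bar P_+,d\bar P_-)=\{1-o(1)\}s_n^q.$$
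This proves the lower bound. Letting $\varepsilon\downarrow0$ and using Theorem 2 gives the limit. □

### A.4. Proof of the Corollary

On $\mathcal E$, Lemma 3 and the Lipschitz bound on $\hat J$ give
$$\kappa_\beta L\max_{\gamma\in\mathcal G}h_\gamma^\beta=\{1+o(1)\}\max_\gamma r_n(\gamma).$$
The coverage statement then follows from Theorem 2.

For the converse, choose $\gamma_*$ in A.3 to minimize the continuous function $J$. The interval contains $\pm s_n$ with $\bar P_\pm$-probability at least $1-\alpha-o(1)$. By (16), it contains both points with $P_0$-probability at least $1-2\alpha-o(1)$. Finally, $s_n\ge(1-\varepsilon)\max_\gamma r_n(\gamma)$. □

## References

[1] T.Z. Wu, K. Yu, Y. Yu, Single-index quantile regression, Journal of Multivariate Analysis 101 (2010) 1607–1621.

[2] E. Kong, Y. Xia, A single-index quantile regression model and its estimation, Econometric Theory 28 (2012) 730–768.

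[3] L. Zhu, M. Huang, R. Li, Semiparametric quantile regression with high-dimensional covariates, Statistica Sinica 22 (2012) 1379–1401.

[4] S. Ma, X. He, Inference for single-index quantile regression models with profile optimization, Annals of Statistics 44 (2016) 1234–1268.

[5] E. Christou, M.G. Akritas, Single index quantile regression for heteroscedastic data, Journal of Multivariate Analysis 150 (2016) 169–182.

[6] Y. Zhang, H. Lian, Y. Yu, Ultra-high dimensional single-index quantile regression, Journal of Machine Learning Research 21 (224) (2020) 1–25.

[7] R. Luo, S. Baek, Y. Ma, Locally efficient estimators for partially linear single index quantile regression, Statistica Sinica, to appear, doi:10.5705/ss.202025.0456.

[8] S. Gaïffas, G. Lecué, Optimal rates and adaptation in the single-index model using aggregation, Electronic Journal of Statistics 1 (2007) 538–573.

[9] A. Goldenshluger, O. Lepski, Universal pointwise selection rule in multivariate function estimation, Bernoulli 14 (2008) 1150–1190.

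[10] O. Lepski, N. Serdyukova, Adaptive estimation in the single-index model via oracle approach, Mathematical Methods of Statistics 22 (2013) 310–332.

[11] O. Lepski, N. Serdyukova, Adaptive estimation under single-index constraint in a regression model, Annals of Statistics 42 (2014) 1–28.

[12] A.P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, Theory of Probability and Its Applications 38 (1993) 737–743.

[13] D.L. Donoho, Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, Probability Theory and Related Fields 99 (1994) 145–170.

[14] O.V. Lepski, V.G. Spokoiny, Optimal pointwise adaptive methods in nonparametric estimation, Annals of Statistics 25 (1997) 2512–2546.

[15] O.V. Lepski, A.B. Tsybakov, Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point, Probability Theory and Related Fields 117 (2000) 17–48.

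[16] W.K. Newey, J.L. Powell, Efficient estimation of linear and type I censored regression models under conditional quantile restrictions, Econometric Theory 6 (1990) 295–317.

[17] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[18] S.L. Leonov, On the solution of an optimal recovery problem and its applications in nonparametric regression, Mathematical Methods of Statistics 6 (1997) 476–490.

[19] S. Gaïffas, Sharp estimation in sup norm with random design, Statistics and Probability Letters 77 (2007) 782–794.
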